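# Weights regularity for ReLU residual networks under online SGD: bounded variation, jumps and a noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ReLU residual networks of fixed width and depth $L$, trained for a fixed time by stochastic gradient descent on fresh inputs with a bounded, compactly supported density. The initial weights have finite variation in depth, and the inner weights of each neuron are longer than its outer weights. For bounded label noise and small learning rate $\eta$, we prove that with high probability the 1-variation of the weights stays bounded uniformly in $L$ and $\eta$, and that the network converges to a neural ODE at rate $1/L$.

For non-degenerate weight-tied initializations in dimension at least two, we also prove converse statements. With any fixed label noise of size $\lambda>0$, the limiting weights have jumps with high probability. If $L\to\infty$, $\eta\to0$ and $\mu=\eta(1+\lambda)^2\le1$, the 1-variation stays bounded in probability exactly when $\min(\lambda,\mu L)$ is bounded, and a neural ODE limit of some finite width exists exactly when $\mu\to0$.

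# Chapter 1. Introduction

Progress in deep learning has gone together with growth in depth, and the skip connections of [12] made networks with hundreds of layers trainable. A residual step resembles an Euler step, so a very deep network is often treated as a differential equation controlled by its weights [9]. Which equation is appropriate, and which stability estimates apply, depends on the regularity of the weights as a function of the layer [3, 6]. The weights are produced by an optimizer, so this regularity has to be proved.

For smooth activations much is known. Cont, Rossier and Xu [7] obtain finite 2-variation of the scaling limit, assuming that it exists. Susanna [18], whose thesis is our starting point, proves a uniform bound on the 1-variation after $O(\log L)$ steps of gradient descent. Marion, Wu, Sander and Biau [15], following the linear case [17], show that gradient flow keeps weight-tied networks Lipschitz in depth for any finite time, and deduce a neural ODE limit. Independent initial layers lead instead to an averaged equation [5, 10, 11]. All these results require a differentiable activation. ReLU is allowed in [2], but there the layers share their weights throughout training.

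For ReLU the experiments in [6, 15] show irregular weights, and the known proofs break at their first step. The gradient contains the gates $\mathbf 1\{w\cdot h+b>0\}$, so two layers with almost equal weights and inputs can receive very different updates.

We show that bounded variation, the notion of regularity used in [18], survives this discontinuity, and we determine when it is lost. Throughout, the width and the training time $T$ are arbitrary but fixed. Each step uses a fresh input with a bounded, compactly supported density. The initial path has finite variation, with inner weights uniformly longer than outer ones. We write $\eta$ for the normalized learning rate and $\lambda\ge0$ for the size of an optional label noise.

1. **Regularity (Theorem 3.3.2).** For bounded $\lambda$, in particular for plain SGD, the 1-variation is bounded uniformly in $L$ and $\eta$, and the network converges to a neural ODE at rate $1/L$. Both bounds hold in expectation, outside an event of probability at most $2e^{-c/\eta}+C/L$. No clipping or penalty is used.

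2. **Jumps (Theorem 3.4.2).** Suppose also that the initialization is weight-tied and non-degenerate, that the dimension is at least two, and that $\lambda>0$. Then the limiting weights have jumps with overwhelming probability. Bounded variation therefore cannot be improved to continuity.

3. **Threshold (Theorem 3.5.1).** For the same initializations, let $L\to\infty$ and $\eta\to0$, with $\mu=\eta(1+\lambda)^2\le1$. There are three regimes.

| Regime | Largest 1-variation during training | Neural ODE limit |
|---|---|---|
| $\min(\lambda,\mu L)$ bounded | bounded in probability | yes |
| $\min(\lambda,\mu L)\to\infty$ and $\mu\to0$ | diverges | yes |
| $\mu$ bounded below | diverges | none, of any finite width |

The last regime is the noise scaling under which SGD is usually compared with a stochastic differential equation [14].

The reason for the first result is that a gate differs between two layers with probability at most proportional to their distance. Differing updates are then rare enough to close a Grönwall inequality for the expected *sum* of the increments, although not for their maximum. For the converse results we prove a matching lower bound on this probability. It holds because the layers in between bend the surface on which a neuron switches, and no change of that neuron's weights can undo the bending.

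Several ingredients have precedents. Anti-concentration of ReLU gates is standard for wide networks [1], and regularity of the data is used for shallow ReLU networks in [19]. The balance law for inner and outer weights is in [8]. The separation of layers in Section 3.5 is modelled on the separation of particles in rough random flows [4, 13], although we use no result from that theory.

# Chapter 2. ResNet model

Fix a dimension $d$ and a width $m$. A layer has parameters $\theta=(v_i,w_i)_{i=1}^m$, with $v_i\in\mathbb R^d$ and $w_i=(\omega_i,b_i)\in\mathbb R^{d+1}$. Writing $\hat h=(h,1)$, the forward pass is

$$h_0=x,\qquad h_{k+1}=h_k+\frac1Lf(h_k,\theta_k),\qquad f(h,\theta)=\sum_{i=1}^m v_i\,(w_i\cdot\hat h)_+ .$$

Norms of vectors are Euclidean. The map $f(\cdot,\theta)$ is $\frac12|\theta|^2$-Lipschitz, and $|f(h,\theta)|\le\frac12|\theta|^2|\hat h|$.

**Remark 2.0.1.** In [18] the residual branch is multiplied by $L^{-\alpha}$ and the inner weights have size $L^{-\beta}$, with $\alpha+\beta=1$. By homogeneity of ReLU, all these scalings reduce to the one above. Our normalized learning rate $\eta$ corresponds to the rate $\eta L^{\alpha-\beta}$ for the inner weights.

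## 2.1 ResNet and ODE

We identify a network of depth $L<\infty$ with the step function $\Theta(s)=\theta_{\lfloor Ls\rfloor}$ on $[0,1)$. A network of depth $L=\infty$ is any bounded measurable path. Put $s_-=\lfloor Ls\rfloor/L$ and $s_+=s_-+1/L$, with $s_\pm=s$ if $L=\infty$. In both cases the hidden states solve

$$h(s)=x+\int_0^{s_-}f(h,\Theta),\qquad 0\le s\le1. \tag{2.1}$$

For $L=\infty$ this is a neural ODE.

We write $\|\cdot\|_q$ for the norm of $L^q([0,1])$. For finite depth, $\|\Theta\|_{1\text{-var}}=\sum_k|\theta_{k+1}-\theta_k|$. For infinite depth it is the least total variation of a path equal to $\Theta$ almost everywhere, that is,

$$\|\Theta\|_{1\text{-var}}=\lim_{\delta\downarrow0}\frac1\delta\int_0^{1-\delta}|\Theta(s+\delta)-\Theta(s)|\,ds. \tag{2.2}$$

## 2.2 Stochastic gradient descent

Let $\ell(h,y)$ be a loss, $(x,y)$ a random labelled input, and $\xi$ an independent uniform point of the unit ball of $\mathbb R^d$. Define the gates and the Jacobian of the residual branch by

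$$\chi_i(s)=\mathbf 1\{w_i(s)\cdot\hat h(s)>0\},\qquad \chi=(\chi_i)_{i=1}^m,\qquad A=\sum_i\chi_i\,v_i\omega_i^\top .$$

Back-propagation computes

$$p(s)=\nabla_h\ell(h(1),y)+\lambda\xi+\int_{s_+}^1A^\top p, \tag{2.3}$$

and the gradient $g(s)$ has components

$$g_{v_i}=\chi_i\,(w_i\cdot\hat h)\,p,\qquad g_{w_i}=\chi_i\,(v_i\cdot p)\,\hat h. \tag{2.4}$$

For $\lambda=0$ and finite $L$, this is $L\nabla_{\theta_k}\ell(h_L,y)$. For the square loss, the term $\lambda\xi$ is additive label noise.

Training uses an independent copy of $(x,y,\xi)$ at each step:

$$\Theta_{n+1}=\Theta_n-\eta g_n,\qquad 0\le n<N=\lfloor T/\eta\rfloor .$$

We write $\Theta_n^L$ when the depth matters, and $\mathbb E_n$ for expectation given the first $n$ samples. We put

$$\varepsilon=\eta(1+\lambda),\qquad \mu=\eta(1+\lambda)^2,$$

and always assume $\mu\le1$. Thus $\varepsilon\le1$ and $\varepsilon^2=\eta\mu\le\eta$.

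Two consequences of (2.4) will be used often. First, $g$ is affine in $\xi$, so the mean gradient $G(\Theta)=\mathbb Eg$ does not depend on $\lambda$ and may be estimated with $\lambda=0$. Second,

$$w_i\cdot g_{w_i}=v_i\cdot g_{v_i}. \tag{2.5}$$

# Chapter 3. Weights regularity

After stating the assumptions, we compare the gradients of two layers and of two networks in Section 3.2. These bounds give the main regularity result in Section 3.3. Sections 3.4 and 3.5 contain the converse statements.

## 3.1 Assumptions

The following assumption is in force in the whole chapter.

**Assumption 3.1.1.**

(i) The law of $(x,y)$ has compact support, and $x$ has a bounded density on $\mathbb R^d$.

(ii) The loss $\ell$ is non-negative and $C^2$.

(iii) The initial weights are $\Theta_0^L(s)=\Theta_0(s_-)$. Here $\Theta_0$ is a deterministic path of finite pointwise variation with $\inf_{s,i}\big(|w_i(s)|^2-|v_i(s)|^2\big)>0$.

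Condition (i) covers a finite dataset whose inputs receive a fresh perturbation, uniform in a small ball, at each step. It excludes a finite dataset without such a perturbation. Condition (iii) covers the choice of [15], with tied non-zero inner weights and zero outer weights.

The converse results need a second assumption. All balls are closed.

**Assumption 3.1.2.** We have $d\ge2$ and $\Theta_0\equiv\theta_*$. The first neuron $(v_*,w_*)$ of $\theta_*$, with $w_*=(\omega_*,b_*)$, satisfies the following.

(i) $v_*\ne0$, $\omega_*\ne0$, and no other $w_i$ is parallel to $w_*$.

(ii) There are a point $x_*$ of $H=\{h:w_*\cdot\hat h=0\}$ and $r_0>0$ such that the density of $x$ has a positive lower bound on $B(x_*,3r_0)$.

(iii) The function $\varphi(h)=\omega_*\cdot f(h,\theta_*)$ is not affine on $H_0=H\cap B(x_*,r_0)$.

**Remark 3.1.3.** Suppose that $d,m\ge2$, that the initial biases vanish, and that the input density is bounded below near $0$. Then Assumption 3.1.2 holds for almost every choice of the other weights, with $x_*=0$. Indeed, take $h\in H_0$ with $\omega_2\cdot h\ne0$. The quantity

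$$\varphi(h)+\varphi(-h)-2\varphi(0)=\sum_{i\ge2}(\omega_*\cdot v_i)\,|\omega_i\cdot h|$$

is non-zero for almost every $v_2$.

## 3.2 General forward and gradient bounds

For $R\ge1$, let

$$\mathcal K_R=\{\theta:\ |\theta|\le R,\ \min_i|w_i|\ge1/R\}.$$

In this section the constants $C$ depend only on $R$, $d$, $m$, the loss and the law of the data.

**Lemma 3.2.1 (Forward and backward pass).** *Let $\|\Theta\|_2\le R$. On the support of the data, $|h(s)|\le C$ and*

$$p(s)=M(s)^\top\big(\nabla_h\ell(h(1),y)+\lambda\xi\big),$$

*where $M(s)$ depends only on $\Theta$ and $x$, and $\|M(s)\|\le C$. In particular,*

$$|g(s)|\le C(1+\lambda)|\Theta(s)|,\qquad |G(\Theta)(s)|\le C|\Theta(s)|. \tag{3.1}$$

*If also $\|\Theta\|_\infty^2\le L$, then $\|M(s)^{-1}\|\le C$, the map $x\mapsto h(s)$ is a $C$-bi-Lipschitz bijection of $\mathbb R^d$, and*

$$\mathbb P\big(|w\cdot\hat h(s)|\le a\big)\le Ca/|w|\qquad(w\ne0,\ a\ge0). \tag{3.2}$$

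*Proof.* For finite $L$ put $a_k=|\theta_k|^2/(2L)$, so that $\sum_ka_k\le R^2/2$. Layer $k$ is the identity plus an $a_k$-Lipschitz map, and it multiplies $|\hat h|$ by at most $1+a_k$. The matrix $M(s)$ is a product of factors $\mathrm{Id}+A_k/L$ with $\|A_k\|/L\le a_k$. This gives the first part. If every $a_k\le1/2$, each layer and each factor is invertible, with an $e^{2a_k}$-Lipschitz inverse. For $L=\infty$ the same bounds follow from Grönwall's inequality.

Hence $h(s)$ has a density bounded by $C$ and supported in a ball $B(0,C_1)$. Write $w=(\omega,b)$. If $|\omega|\ge|w|/(4+4C_1)$, the event in (3.2) confines $h(s)$ to a slab of width at most $Ca/|w|$. Otherwise $|w\cdot\hat h(s)|\ge|w|/2$, and the event is empty unless $a\ge|w|/2$. □

We next compare two depths $s<s'$, which are always multiples of $1/L$ when $L$ is finite. We write $\theta,h,p,\dots$ for quantities at $s$ and $\theta',h',p',\dots$ for those at $s'$. Put

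$$\delta=s'-s,\qquad S=\big(|\theta'-\theta|^2+\delta^2\big)^{1/2}.$$

The triple $(\Theta,s,s')$ is *$R$-admissible* if $\|\Theta\|_2\le R$, $\|\Theta\|_\infty^2\le L$, $\theta,\theta'\in\mathcal K_R$, and the mean of $|\Theta|^2$ over $[s,s'_+)$ is at most $R^2$. This holds whenever $\Theta$ takes values in $\mathcal K_R$ and $L\ge R^2$.

**Lemma 3.2.2 (Two layers).** *For an $R$-admissible triple,*

$$|h'-h|+\|M'-M\|\le C\delta,\qquad \mathbb P(\chi\ne\chi')\le CS,$$

$$|g'-g|\le C(1+\lambda)\big(S+\mathbf 1_{\chi\ne\chi'}\big). \tag{3.3}$$

*Proof.* The first bound follows from (2.1), (2.3) and $\int_s^{s'_+}|\Theta|^2\le2R^2\delta$. If $\chi_i\ne\chi_i'$, then

$$|w_i\cdot\hat h|\le|w_i'\cdot\hat h'-w_i\cdot\hat h|\le CS,$$

so (3.2) gives the second bound. When the gates agree, (3.3) follows from the multilinearity of (2.4) in $(\theta,\hat h,p)$. Otherwise it follows from (3.1). □

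**Lemma 3.2.3 (Two networks).** *Let $\Theta$ have depth $L\le\infty$ and $\|\Theta\|_2\le R$. Let $\tilde\Theta$ have infinite depth and values in $\mathcal K_R$. Put*

$$D=\int_0^1(1+|\Theta|)\,|\Theta-\tilde\Theta|+\frac1L .$$

*If both networks receive the same sample, then $\sup_s|h(s)-\tilde h(s)|\le CD$, and*

$$\mathbb E|g(s)-\tilde g(s)|\le C(1+\lambda)\big(|\Theta(s)-\tilde\Theta(s)|+D\big).$$

*Proof.* Since $\tilde\Theta$ is bounded, $\tilde h$ and $\tilde p$ satisfy the depth-$L$ forms of (2.1) and (2.3) up to errors $C/L$ and $C(1+\lambda)/L$. We have

$$|f(h,\theta)-f(\tilde h,\tilde\theta)|\le C(1+|\theta|)|\theta-\tilde\theta|+C|h-\tilde h|,$$

so Grönwall's inequality gives the bound on the hidden states. Applying (3.2) to the network $\tilde\Theta$, as in the previous proof,

$$\mathbb P\big(\chi(s)\ne\tilde\chi(s)\big)\le C\big(|\Theta(s)-\tilde\Theta(s)|+D\big).$$

Moreover,

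$$\|A-\tilde A\|\le C(1+|\theta|)|\theta-\tilde\theta|+C\mathbf 1_{\chi\ne\tilde\chi}.$$

Thus $\mathbb E\int_0^1\|A-\tilde A\|\le CD$, and Grönwall's inequality in (2.3) yields $\mathbb E\sup_s|p-\tilde p|\le C(1+\lambda)D$. To conclude, replace $\theta$, $h$, $p$ and $\chi$ in (2.4), in this order, by their counterparts. □

Note that $D\le C\|\Theta-\tilde\Theta\|_2+1/L$. If $\|\Theta\|_\infty\le R$, the same holds with the $L^1$ norm.

**Lemma 3.2.4 (Increments during training).** *Let $\tau$ be a stopping time such that $(\Theta_n,s,s')$ is $R$-admissible for $n<N\wedge\tau$. Let $S_n$ be the value of $S$ at step $n$. Then*

$$\mathbb E\max_{n\le N\wedge\tau}S_n\le e^{C(1+\lambda)T}S_0, \tag{3.4}$$

$$\mathbb ES_{N\wedge\tau}\le e^{CT}(S_0+C\mu T). \tag{3.5}$$

*Proof.* Step $n$ changes $\theta'-\theta$ by $Z=-\eta(g_n'-g_n)$. Before $\tau$ we have $S_n\le C$, so Lemma 3.2.2 gives

$$\mathbb E_n|Z|\le C\varepsilon S_n,\qquad |\mathbb E_nZ|\le C\eta S_n,\qquad \mathbb E_n|Z|^2\le C\varepsilon^2S_n .$$

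The running maximum of $S_n$ increases by at most $|Z|$. Its expectation therefore grows by a factor at most $1+C\varepsilon$ per step, which proves (3.4).

By concavity of the square root,

$$\mathbb E_nS_{n+1}\le S_n+\frac{2(\theta'-\theta)\cdot\mathbb E_nZ+\mathbb E_n|Z|^2}{2S_n}\le(1+C\eta)S_n+C\varepsilon^2 .$$

Iterating, and using $N\varepsilon^2\le\mu T$, proves (3.5). □

The term $\mu T$ in (3.5) does not vanish as $\delta\to0$. It comes entirely from the indicator in (3.3), and Section 3.5 shows that it cannot be removed.

## 3.3 Main regularity result

For comparison, we recall the corresponding result for smooth activations. It is not used below.

**Theorem 3.3.1 (Proposition 3 and Theorem 4 of [15]).** *Let the activation be $C^2$, bounded, Lipschitz, non-constant and zero at the origin. Start from tied inner weights and zero outer weights, and run clipped gradient flow on a finite dataset up to time $T$. Then $\max_k|\theta_{k+1}-\theta_k|\le C/L$, and the weights converge uniformly to a Lipschitz path as $L\to\infty$.*

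The bound on the 1-variation in [18, Theorem 3.4.2] is also deduced from a bound on the largest increment. In our units its training time is $O(L^{\beta-\alpha}\log L)$ with $\alpha>\beta$, which tends to zero. For ReLU the bound $C/L$ on the largest increment is false, by Theorem 3.4.2. Nevertheless the following holds.

**Theorem 3.3.2.** *Under Assumption 3.1.1, fix $T>0$ and $\Lambda\ge0$. There are $C,c,\eta_0,L_0>0$ with the following property. Let $\eta\le\eta_0$ and $\lambda\le\Lambda$, and train the networks of all depths $L_0\le L\le\infty$ on the same samples. Then there are events $\mathcal G_L\subset\mathcal G_\infty$ with*

$$\mathbb P(\mathcal G_\infty)\ge1-2e^{-c/\eta},\qquad \mathbb P(\mathcal G_\infty\setminus\mathcal G_L)\le C/L,$$

*such that*

$$\mathbb E\Big[\max_{n\le N}\|\Theta_n^L\|_{1\text{-var}}\,;\ \mathcal G_L\Big]\le C, \tag{3.6}$$

$$\mathbb E\Big[\max_{n\le N}\Big(\|\Theta_n^L-\Theta_n^\infty\|_1+\sup_{x,s}|h_n^L(s)-h_n^\infty(s)|\Big)\,;\ \mathcal G_L\Big]\le\frac CL. \tag{3.7}$$

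*Here $h_n^L$ is the forward pass of $\Theta_n^L$, and $x$ ranges over the support of the inputs.*

To apply Section 3.2 we must keep the weights in some $\mathcal K_R$. We do so by comparison with the gradient flow of the expected loss. Constants in this section may also depend on $T$ and $\Theta_0$.

**Lemma 3.3.3.** *At infinite depth, the equation $\partial_t\bar\Theta_t=-G(\bar\Theta_t)$ with $\bar\Theta_0=\Theta_0$ has a unique solution in $L^\infty$ on $[0,T]$. It takes values in $\mathcal K_{R/2}$ for some $R\ge4$.*

*Proof.* By Lemma 3.2.3, $G$ is Lipschitz in $L^\infty$ on the paths with values in any given $\mathcal K_R$. There is thus a unique local solution, and it suffices to prove an a priori bound.

Let $J(\Theta)=\mathbb E\,\ell(h(1),y)$ and fix $t$. By (3.2) and Fubini's theorem, for almost every input the pre-activations are non-zero at almost every depth. At these depths $f$ is differentiable. Since $f$ is locally Lipschitz, dominated convergence justifies the usual linearization of (2.1), and then differentiation under the expectation. This gives

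$$\frac d{dt}J(\bar\Theta_t)=-\|G(\bar\Theta_t)\|_2^2,\qquad\text{hence}\qquad \|\bar\Theta_t\|_2\le\|\Theta_0\|_2+\sqrt{TJ(\Theta_0)} .$$

Now (3.1) and Grönwall's inequality bound $\|\bar\Theta_t\|_\infty$. By (2.5), each $|w_i|^2-|v_i|^2$ is conserved, which bounds $|w_i|$ from below. □

**Lemma 3.3.4.** *Let $q\in\{2,\infty\}$ and $C\big(\eta+1/L+\|\Theta_0^L-\Theta_0\|_q\big)\le a\le1$. For every $\lambda$ with $\mu\le1$,*

$$\mathbb P\Big(\max_{n\le N}\|\Theta_n^L-\bar\Theta_{n\eta}\|_q>a\Big)\le\begin{cases}2e^{-ca^2/\mu},&q=2,\\ 2Le^{-ca^2/\mu},&q=\infty.\end{cases}$$

*Proof.* We use the following case of [16, Theorem 3.5]. If a Hilbert-space martingale starts at $0$ and has increments of norm at most $b$, then its norm reaches $a$ within $N$ steps with probability at most $2e^{-a^2/(2Nb^2)}$.

Let $\tau$ be the first step at which the distance exceeds $a$. Before $\tau$ we have $\|\Theta_n^L\|_q\le R$. By (3.1), the martingale

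$$Z_n=\eta\sum_{j<n\wedge\tau}\big(g_j-G(\Theta_j^L)\big)$$

has increments of $L^q$ norm at most $C\varepsilon$. The flow satisfies the Euler recursion up to $O(\eta^2)$ per step in $L^\infty$. Lemma 3.2.3 with $\lambda=0$ and the discrete Grönwall inequality therefore give

$$\max_{n\le N\wedge\tau}\|\Theta_n^L-\bar\Theta_{n\eta}\|_q\le C\Big(\eta+\frac1L+\|\Theta_0^L-\Theta_0\|_q+\max_{n\le N}\|Z_n\|_q\Big).$$

Thus $\tau\le N$ forces $\max_n\|Z_n\|_q\ge ca$. Recall that $N\varepsilon^2\le\mu T$. Apply the martingale inequality in $L^2$ if $q=2$, and in each of the $L$ layers if $q=\infty$. □

*Proof of Theorem 3.3.2.* Constants may now depend on $\Lambda$. Take $R$ from Lemma 3.3.3, and let $\tau_L$ be the first $n$ with $\|\Theta_n^L\|_2>R$. Define

$$\mathcal G_\infty=\Big\{\max_{n\le N}\|\Theta_n^\infty\|_2\le R-1\Big\},\qquad \mathcal G_L=\mathcal G_\infty\cap\{\tau_L>N\}.$$

Lemma 3.3.4 with $L=\infty$, $q=2$ and $a=1$ gives the bound on $\mathbb P(\mathcal G_\infty)$.

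**Bound on each layer.** For $n\le N\wedge\tau_L$, (3.1) gives $|\Theta_n^L(s)|\le(1+C\eta)^n|\Theta_0^L(s)|\le C$ for every $s$. By (2.5), one step changes $|w_i|^2-|v_i|^2$ by

$$\eta^2\big(|g_{w_i}|^2-|g_{v_i}|^2\big)=O(\eta^2).$$

The total change is $O(\eta)$. For small $\eta_0$, these paths therefore take values in a fixed set $\mathcal K_{R_1}$. Put $L_0=R_1^2$.

**Bound on the variation.** By (3.4),

$$\mathbb E\max_{n\le N\wedge\tau_L}|\Theta_n^L(s+\delta)-\Theta_n^L(s)|\le C\big(|\Theta_0^L(s+\delta)-\Theta_0^L(s)|+\delta\big).$$

For finite $L$, take $\delta=1/L$ and sum over the layers. For $L=\infty$, integrate in $s$ and use (2.2) with Fatou's lemma. In both cases $\mathbb E\max_{n\le N\wedge\tau_L}\|\Theta_n^L\|_{1\text{-var}}\le C$, which implies (3.6).

**Convergence.** Put $\tau=\tau_L\wedge\tau_\infty$ and $D_n=\|\Theta_n^L-\Theta_n^\infty\|_1+1/L$. Since $\Theta_0$ has finite variation, $D_0\le C/L$. Before $\tau$, Lemma 3.2.3 gives $\mathbb E_n\|g_n^L-g_n^\infty\|_1\le CD_n$. As in the proof of (3.4),

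$$\mathbb E\max_{n\le N\wedge\tau}D_n\le C/L .$$

With the bound on the hidden states in Lemma 3.2.3, this proves (3.7).

Finally, on $\mathcal G_\infty\setminus\mathcal G_L$ the two paths are at $L^2$ distance at least $1$ at step $\tau\le N$. Both are bounded by $R_1$, so $D_\tau\ge1/(2R_1)$. By Markov's inequality this has probability at most $C/L$. □

**Remark 3.3.5.** The same proof applies to mini-batches of any size, because (2.5) and the first-moment bounds used above are preserved by averaging. Section 3.2 also remains valid when some coordinates are frozen. It thus covers the one-matrix architecture of [18] with ReLU activation, for as long as the weights stay in $\mathcal K_R$.

## 3.4 Weights regularity I: jumps

From now on Assumption 3.1.2 holds. Given a small $r>0$, we call $(\Theta,s,s')$ *close* if $0\le s<s'\le r^2$ and

$$\mathcal A:=|\theta-\theta_*|^4+|\theta'-\theta_*|^4+\frac1{s'_+-s}\int_s^{s'_+}|\Theta-\theta_*|^4+\int_0^1|\Theta-\theta_*|^4\le r^4 .$$

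For small $r$, close triples are $R$-admissible with $R$ depending only on $\theta_*$. Indeed, at finite depth we have $L\ge r^{-2}$ and $\|\Theta\|_\infty^4\le L\|\Theta\|_4^4$.

The constants in Lemmas 3.4.1 and 3.5.2 do not depend on $r$. Everywhere else, $r$ is fixed so small that both lemmas hold.

Write $(v,w)$ and $(v',w')$ for the first neuron at depths $s$ and $s'$. We describe its switching hyperplane by the coordinate

$$\pi(w)=\frac w{e\cdot w}-e\in e^\perp,\qquad e=\frac{w_*}{|w_*|}.$$

The space $e^\perp$ has dimension $d$ and is spanned by $\{\hat h:h\in H_0\}$. Put

$$X=\pi(w')-\pi(w),\qquad \rho=\big(|X|^2+\delta^2\big)^{1/2}.$$

For a close triple, $\rho\le CS\le Cr$.

**Lemma 3.4.1 (Disagreement of gates).** *For small $r$, every close triple and every unit vector $\nu\in e^\perp$ satisfy*

$$\mathbb P(\chi_1\ne\chi_1')\le C\rho, \tag{3.8}$$

$$\mathbb E\big[(\nu\cdot\hat h)^2\,;\ (w\cdot\hat h)(w'\cdot\hat h')<0\big]\ge c\rho, \tag{3.9}$$

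$$\mathbb E\big[(\nu\cdot\hat h)^2\,;\ \chi_1=\chi_1'=1\big]\ge c. \tag{3.10}$$

*Proof.* Running the forward pass backwards from depth $s$ gives, for every $x\in\mathbb R^d$,

$$|h-x|\le C|\hat h|\int_0^s|\Theta|^2\le Cr|\hat h|.$$

The last step is the Cauchy–Schwarz inequality. The preimage of $B(x_*,2r_0)$ thus lies in $B(x_*,3r_0)$. By Lemma 3.2.1, the density of $h$ is at least $c$ on $B(x_*,2r_0)$.

Regard $h'$ as a function of $h$. Closeness gives $h'-h=\delta f(h,\theta_*)+O(r\delta)$. The quantities

$$z=(e+\pi(w))\cdot\hat h,\qquad z'=(e+\pi(w'))\cdot\hat h'$$

are positive multiples of the two pre-activations, and

$$z'-z=\Xi(h)+O(r\delta),\qquad \Xi(h)=X\cdot\hat h+\delta\,\frac{\varphi(h)}{|w_*|}.$$

In particular $|z'-z|\le C\rho$, and (3.8) follows from (3.2).

The linear map $(X,\delta)\mapsto\Xi|_{H_0}$ is injective on $e^\perp\times\mathbb R$. Indeed, if $\Xi$ vanishes on $H_0$, then $\delta=0$ because $\varphi$ is not affine there, and then $X=0$. Hence $|\Xi(x_0)|\ge c_1\rho$ at some $x_0\in H_0$. The function $\Xi$ is $C\rho$-Lipschitz. So there is $r_1\le r_0$, independent of $r$, such that on $B(x_0,r_1)$ the difference $z'-z$ has constant sign and modulus at least $c_1\rho/2$.

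The function $z$ is affine. It is $O(r)$ on the disc $\mathcal D=H\cap B(x_0,r_1/2)$, and its derivative in the direction $\omega_*$ lies between $c$ and $C$. The normal line through any point of $\mathcal D$ therefore contains a segment of length at least $c\rho$, within distance $Cr$ of that point, on which $zz'<0$. The left side of (3.9) is thus at least

$$c\rho\Big(\int_{\mathcal D}(\nu\cdot\hat h)^2\,dh-Cr\Big).$$

The function $\nu\cdot\hat h$ is affine and not identically zero on $H$. By compactness the integral is bounded below uniformly in $\nu$ and $x_0$. This proves (3.9) for small $r$.

For (3.10), integrate over a fixed ball in $B(x_*,2r_0)$ on which $e\cdot\hat h>0$. For small $r$ both gates are open there. □

**Theorem 3.4.2.** *Under Assumptions 3.1.1 and 3.1.2, fix $T>0$ and $\lambda>0$. For small $\eta$, with probability at least $1-3e^{-c/\eta}$, the path $\Theta_N^\infty$ has finite 1-variation and at least one jump.*

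*Proof.* Constants may depend on $T$ and $\lambda$. Let $\mathcal C_n$ be the event that $\Theta_n^\infty$ has a continuous version. Changing a path on a null set changes its update only on a null set, so we may choose versions freely. The paths $h$ and $p$ are continuous. Given $(x,y)$, each $p(s)$ has a density, because $\lambda>0$ and $M(s)$ is invertible.

**Jumps are created.** By (3.1) there is $T_0\in(0,T]$ such that $\|\Theta_n^\infty-\theta_*\|_\infty\le r/2$ for all $n\le N_0=\lfloor T_0/\eta\rfloor$. Let $n<N_0$, and on $\mathcal C_n$ take the continuous version. The triple $(\Theta_n^\infty,0,r^2)$ is close.

By (3.9), with conditional probability at least $c$, the continuous function $w_1\cdot\hat h$ takes both signs on $[0,r^2]$. By connectedness there is then a depth $\bar s$ such that $\chi_1$ is not almost everywhere constant in any neighbourhood of $\bar s$. This depth does not depend on $\xi$, so $v_1(\bar s)\cdot p(\bar s)\ne0$ almost surely. The bias component $\chi_1\,v_1\cdot p$ of the gradient then has no continuous version, and $\mathcal C_{n+1}$ fails. Therefore

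$$\mathbb P(\mathcal C_0\cap\dots\cap\mathcal C_{N_0})\le(1-c)^{N_0}.$$

**Jumps persist.** Let $n<N\wedge\tau_\infty$ and suppose that $\mathcal C_n$ fails. By the proof of Theorem 3.3.2, $\Theta_n^\infty$ has finite variation. At some depth $\bar s$ it therefore has one-sided limits $\theta^-\ne\theta^+$ in $\mathcal K_{R_1}$. By (3.2), almost surely no $w_i^\pm\cdot\hat h(\bar s)$ vanishes, so the gates also have one-sided limits $\chi^\pm$.

If $\chi^+=\chi^-$, the step applies the same linear map to $\theta^+$ and $\theta^-$. This map is within $C\eta$ of the identity, so the two images differ. If $\chi_i^+\ne\chi_i^-$, the new jump of $v_i$ is $v_i^+-v_i^--a\,p(\bar s)$, where $a\ne0$ does not depend on $\xi$. This is almost surely non-zero.

Up to a null set, $\mathcal C_N\cap\mathcal G_\infty$ is thus contained in $\mathcal C_0\cap\dots\cap\mathcal C_{N_0}$. Theorem 3.3.2 completes the proof. □

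**Remark 3.4.3.** The argument also shows that the exponent $1$ is special. Take any finite-depth path with $\|\Theta-\theta_*\|_\infty\le r/2$, and let $\theta_k^+$ be its weights after one step with $\lambda>0$. When the first gates of two neighbouring layers differ, the difference of their updated biases is affine in $\xi$, with slope at least $c\eta\lambda$. By (3.9), for every $q\ge1$,

$$\mathbb E\sum_k|\theta_{k+1}^+-\theta_k^+|^q\ge c_q(\eta\lambda)^q\sum_{k+1\le r^2L}|\pi(w_{1,k+1})-\pi(w_{1,k})| .$$

If the right side is unbounded in $L$, one step already makes the expected sum of the $q$-th powers of the increments unbounded, for every $q$.

## 3.5 Weights regularity II: the noise threshold

We now let the noise vary. Consider a sequence of triples $(L,\eta,\lambda)$ with $L$ finite and

$$L\to\infty,\qquad \eta\to0,\qquad \mu\le1. \tag{3.11}$$

We say that the networks *converge to a neural ODE of width $m'$* if they can be realized on one probability space together with jointly measurable random parameters $\tilde\Theta_t(s)$ of width $m'$, square integrable in $s$, with the following property. For almost every $t\in[0,T]$ and every interval $I\subset[0,1]$,

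$$\int_If\big(\cdot,\Theta_{\lfloor t/\eta\rfloor}(s)\big)\,ds\longrightarrow\int_If\big(\cdot,\tilde\Theta_t(s)\big)\,ds$$

locally uniformly, in probability. This requires only weak convergence of the vector fields in depth. The weights themselves need not converge.

**Theorem 3.5.1.** *Under Assumptions 3.1.1 and 3.1.2, fix $T>0$ and a sequence satisfying (3.11). Put $V=\max_{n\le N}\|\Theta_n\|_{1\text{-var}}$.*

*(i) $V$ is bounded in probability if and only if $\min(\lambda,\mu L)$ is bounded. If $\min(\lambda,\mu L)\to\infty$, then*

$$\lim_{a\downarrow0}\ \liminf\ \mathbb P\big(V\ge a\min(\lambda,\mu L)\big)=1. \tag{3.12}$$

*(ii) The networks converge to a neural ODE of some finite width if and only if $\mu\to0$. In that case $\max_{n\le N}\|\Theta_n-\bar\Theta_{n\eta}\|_2\to0$ in probability.*

The key fact is that one step moves $X$ by comparable amounts in all directions.

**Lemma 3.5.2.** *Let $r$ be small, $(\Theta,s,s')$ close, $\lambda\ge1$ and $\varepsilon\le\delta$. Let $Y$ be the change of $X$ in one step. Put*

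$$u=\frac v{e\cdot w},\qquad u'=\frac{v'}{e\cdot w'},\qquad \Sigma=\rho+|u'-u|^2 .$$

*Then, for every unit vector $\nu\in e^\perp$,*

$$|Y|\le C\varepsilon,\qquad |\mathbb EY|\le C\eta S,\qquad c\varepsilon^2\Sigma\le\mathbb E(\nu\cdot Y)^2\le C\varepsilon^2\Sigma .$$

*Proof.* The step replaces $w$ by $w-a\hat h$, where $a=\eta\chi_1\,v\cdot p=O(\varepsilon)$. Since $\varepsilon\le r^2$ is small, this gives the first bound. Taylor's formula gives

$$\pi(w-a\hat h)=\pi(w)-\eta\chi_1(u\cdot p)\,Q+a^2\Psi(a,w,h),\qquad Q=\hat h-(e\cdot\hat h)(e+\pi(w)),$$

with $\Psi$ smooth. Accordingly $Y=Y_1+Y_2$, where

$$Y_1=-\eta\big[\chi_1'(u'\cdot p')Q'-\chi_1(u\cdot p)Q\big].$$

Lemma 3.2.2 yields

$$|Y_1|\le C\varepsilon\big(S+\mathbf 1_{\chi\ne\chi'}\big),\qquad |Y_2|\le C\varepsilon^2\big(S+\mathbf 1_{\chi\ne\chi'}\big).$$

The mean of $Y_1$ can be computed with $\lambda=0$, and $\varepsilon^2\le\eta$. This gives the second bound.

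Next, $|p'-p|\le C(1+\lambda)\delta$, $|Q'-Q|\le C\rho$ and $\varepsilon\le\rho$. Hence

$$Y=-\eta\,(U\cdot p)\,Q+O(\varepsilon\rho),\qquad U=\chi_1'u'-\chi_1u. \tag{3.13}$$

The matrices $M^{\pm1}$ are bounded and $\lambda\ge1$. So the average of $\eta^2(U\cdot p)^2$ over $\xi$ lies between $c\varepsilon^2|U|^2$ and $C\varepsilon^2|U|^2$.

The length $|U|$ lies between $c$ and $C$ when the two gates differ. It equals $|u'-u|$ when both are open, and it vanishes when both are closed. Also $\nu\cdot Q=\nu\cdot\hat h+O(r)$. For small $r$, (3.8)–(3.10) therefore give

$$c\Sigma\le\mathbb E\big[|U|^2(\nu\cdot Q)^2\big]\le C\Sigma .$$

The squared error in (3.13) is at most $C\varepsilon^2\rho^2\le Cr\varepsilon^2\Sigma$, which is absorbed for small $r$. □

**Proposition 3.5.3 (Separation of layers).** *There are $K,C,\gamma>0$ with the following property. Let $L<\infty$ and $\lambda\ge1$. Let $N_1\ge1$ be an integer with $t:=N_1\eta\le1$, and let $\mathsf n$ be uniform on $\{0,\dots,N_1-1\}$, independently of training. For all $s<s'\le r^2$,*

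$$\mathbb P\big(\mathcal A_{\mathsf n}>\sqrt t\big)\le C\sqrt t. \tag{3.14}$$

*If moreover $\kappa\in(0,1]$ and $K\varepsilon\le\delta\le\kappa\mu t$, then*

$$\mathbb P\big((\Theta_{\mathsf n},s,s')\text{ is close and }|X_{\mathsf n}|\ge\kappa\mu t\big)\ge1-C(\kappa^\gamma+t). \tag{3.15}$$

The separation in (3.15) does not depend on the distance $\delta$ between the layers.

*Proof.* **A submartingale.** For fixed $\delta$, consider the function $\Phi(X)=\rho^{1-\gamma}$, with $\gamma\le1/2$. Its gradient has norm at most $\rho^{-\gamma}$, its third derivatives are at most $C\rho^{-2-\gamma}$, and

$$\nabla^2\Phi=(1-\gamma)\rho^{-1-\gamma}\Big(\mathrm{Id}-(1+\gamma)\frac{XX^\top}{\rho^2}\Big).$$

Since $d\ge2$, there are orthonormal $\nu_1,\nu_2\in e^\perp$ with $X$ a multiple of $\nu_1$. For a close triple, Lemma 3.5.2 gives

$$\mathbb E\big[Y^\top\nabla^2\Phi\,Y\big]\ge(1-\gamma)\rho^{-1-\gamma}\big(\mathbb E(\nu_2\cdot Y)^2-\gamma\,\mathbb E(\nu_1\cdot Y)^2\big)\ge c\varepsilon^2\Sigma\rho^{-1-\gamma},$$

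once $\gamma$ is fixed small enough.

If $\delta\ge K\varepsilon$, then $|Y|\le C\rho/K$. For large $K$, the expected Taylor remainder is at most $(C/K)\varepsilon^2\Sigma\rho^{-1-\gamma}$, and we fix $K\ge1$ so that it is absorbed. Since $\Sigma\ge\rho$,

$$\mathbb E\,\Phi(X+Y)-\Phi(X)\ge(c\varepsilon^2-C\eta S)\,\rho^{-\gamma}.$$

As $\varepsilon^2=\eta\mu$, there is $c_2>0$ such that

$$\mathbb E\,\Phi(X+Y)-\Phi(X)\ge c\varepsilon^2\rho^{-\gamma}\qquad\text{whenever }S\le c_2\mu. \tag{3.16}$$

**Localization.** Let $\zeta_1$ be the first step at which the triple is not close. Before $\zeta_1$, expanding the fourth power and using (3.1) gives, at every depth,

$$\mathbb E_n|\Theta_{n+1}-\theta_*|^4\le|\Theta_n-\theta_*|^4+C(\eta+\varepsilon^2)\big(1+|\Theta_n-\theta_*|^4\big).$$

Thus $\mathbb E_n\mathcal A_{n+1}\le\mathcal A_n+C\eta$. Since $\mathcal A_0=0$, we get $\mathbb E\mathcal A_{n\wedge\zeta_1}\le Ct$ for $n\le N_1$. Markov's inequality gives $\mathbb P(\zeta_1\le N_1)\le Ct$, and then (3.14).

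Now let $K\varepsilon\le\delta\le\kappa\mu t$. Let $\zeta$ be the minimum of $\zeta_1$ and the first $n$ with $S_n>c_2\mu$. Since $S_0=\delta\le\mu t$, (3.5) gives

$$\mathbb ES_{N_1\wedge\zeta}\le C\mu t,\qquad\text{hence}\qquad\mathbb P(\zeta\le N_1)\le Ct .$$

**Time spent at small distance.** Up to and including step $\zeta$, both layers are within $Cr$ of $\theta_*$, so $\rho_n\le CS_n$. Summing (3.16) and using Jensen's inequality,

$$c\varepsilon^2\,\mathbb E\sum_{n<N_1\wedge\zeta}\rho_n^{-\gamma}\le\mathbb E\rho_{N_1\wedge\zeta}^{1-\gamma}\le C(\mu t)^{1-\gamma}.$$

Because $N_1\varepsilon^2=\mu t$, this reads

$$\mathbb E\big[(\mu t/\rho_{\mathsf n})^{\gamma}\,;\ \mathsf n<\zeta\big]\le C .$$

If $|X_{\mathsf n}|<\kappa\mu t$, then $\rho_{\mathsf n}\le2\kappa\mu t$. Markov's inequality now gives (3.15). □

In the two proofs below we take $N_1=\lfloor t_0/\eta\rfloor$ for a small fixed $t_0\le\min(1,T)$. Eventually $t_0/2\le t\le t_0$.

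*Proof of Theorem 3.5.1 (i).* Suppose that $\min(\lambda,\mu L)\le\Lambda$. Along the terms with $\lambda\le\Lambda$, Theorem 3.3.2 shows that $V$ is bounded in probability.

Along the other terms $\mu\le\Lambda/L$, so $\mu\log L\to0$. Take $R$ from Lemma 3.3.3, and let $\tau$ be the first step at which some layer leaves $\mathcal K_R$. Lemma 3.3.4 with $q=\infty$ and $a=1/R$ gives $\mathbb P(\tau\le N)\to0$. Apply (3.5) to each pair of neighbouring layers, stopping at $\tau$ or when the variation first exceeds a level $b$. Summing over the layers and using Markov's inequality,

$$\mathbb P(V>b,\ \tau>N)\le C(1+\mu L)/b. \tag{3.17}$$

So $V$ is bounded in probability.

For the converse it suffices, by passing to a subsequence, to prove (3.12). Let $\min(\lambda,\mu L)\to\infty$ and take $\delta=\lceil K\varepsilon L\rceil/L$. Then

$$\frac\delta\mu\le\frac K\lambda+\frac1{\mu L}\longrightarrow0,$$

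so (3.15) eventually applies for any fixed $\kappa$ and $t_0$. Place $\lfloor r^2/\delta\rfloor$ consecutive intervals of length $\delta$ in $[0,r^2]$, starting at $0$. By Markov's inequality, with probability at least $1-2C(\kappa^\gamma+t_0)$, the event in (3.15) holds for at least half of them. Across each of these the weights change by at least $c\kappa\mu t$. Hence

$$V\ge c\kappa t_0\,\mu/\delta\ge c\kappa t_0\min(\lambda,\mu L).$$

Since $\kappa$ and $t_0$ are arbitrarily small, (3.12) follows. □

*Proof of Theorem 3.5.1 (ii).* If $\mu\to0$, Lemma 3.3.4 with $q=2$ gives the stated convergence of the weights. This implies convergence to a neural ODE of width $m$.

Otherwise, pass to a subsequence with $\mu\ge\mu_0>0$. Then $\lambda\to\infty$ and $\varepsilon\to0$. Fix $m'$, and let $\mathcal N$ be the set of residual branches of width $m'$. We measure distances in the uniform norm on $B(x_*,2r_0)$. For an interval $I$, let $F_I$ be the mean of $f(\cdot,\Theta_{\mathsf n}(s))$ over $s\in I$. We claim that, for suitable $t_0$ and $c_*>0$, every interval $I\subset[0,r^2]$ with $0<|I|\le c_*$ satisfies

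$$\liminf\ \mathbb P\big(\operatorname{dist}(F_I,\mathcal N)\ge c_*\big)\ge1/2. \tag{3.18}$$

**Test segments.** By Assumption 3.1.2 (i), there are affinely independent $x_1,\dots,x_d\in H_0$ at which no other neuron of $\theta_*$ has zero pre-activation. Choose $r_2\le r_0$ so that this remains true on the segments

$$\Gamma_j(z)=x_j+z\,\omega_*/|\omega_*|,\qquad |z|\le r_2 .$$

For any $\theta$, the second derivative of $z\mapsto v_*\cdot f(\Gamma_j(z),\theta)$ is a signed measure of total variation at most $C|\theta|^2$.

Call $\theta$ *typical* if $|\theta-\theta_*|\le r_3$, for a small fixed $r_3$. For typical $\theta$ the measure is a single atom of mass at least $c$. It sits at the point $z_j(\theta)\in[-r_2/2,r_2/2]$ where the first neuron switches. Two typical layers satisfy

$$|X|\le C_3\max_j|z_j(\theta)-z_j(\theta')| . \tag{3.19}$$

Indeed, at $h=\Gamma_j(z_j(\theta))$ we have

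$$|X\cdot\hat h|=|(e+\pi(w'))\cdot\hat h|\le C|z_j(\theta)-z_j(\theta')|,$$

and these $d$ vectors $\hat h$ are within $Cr_3$ of the basis $(\hat x_j)$ of $e^\perp$.

Apply (3.14) to the first and last layers that meet $I$. For large $L$, outside an event of probability $C\sqrt{t_0}$, the mean of $|\Theta_{\mathsf n}-\theta_*|^4$ over $I$ is at most $2\sqrt{t_0}$. In that case

$$\frac1{|I|}\int_I\big(1+|\Theta_{\mathsf n}|^2\big)\mathbf 1_{\text{not typical}}\le C\sqrt{t_0}. \tag{3.20}$$

**A good approximation forces clusters.** Assume (3.20), and suppose that some $F\in\mathcal N$ is within $c_*$ of $F_I$. On each segment, $v_*\cdot F$ is piecewise affine with at most $m'$ break points. Given $a\in(0,1]$, choose $\psi\in C_c^2(-r_2,r_2)$ such that:

- $0\le\psi\le1$ and $|\psi''|\le C_{m'}a^{-2}$;
- $\psi$ vanishes at the break points;
- $\psi=1$ at the points of $[-r_2/2,r_2/2]$ at distance at least $a$ from all break points.

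Integrate $\psi''$ against $v_*\cdot(F_I-F)$ along the segment, and integrate by parts twice. The term $F$ contributes zero, typical layers contribute non-negative amounts, and the other layers are controlled by (3.20). So the proportion of depths in $I$ that are typical, with $z_j$ at distance at least $a$ from all break points, is at most

$$C\sqrt{t_0}+C_{m'}c_*a^{-2}.$$

Suppose that $t_0$ and $c_*a^{-2}$ are small. Then at least half of the depths in $I$ are typical and have every $z_j$ within $a$ of a break point. Sort them into at most $(m')^d$ classes according to these break points. By the Cauchy–Schwarz inequality and (3.19), a proportion at least $1/(4(m')^d)$ of the pairs in $I^2$ consists of typical layers with $|X|\le C_3a$.

**Clusters are unlikely.** Choose $a$ with $C_3a<\kappa\mu_0t_0/2$, and require $c_*\le\kappa\mu_0t_0/4$. The pairs in $I^2$ whose layers have $\delta<K\varepsilon$ form a vanishing proportion, and (3.15) eventually applies to all the others. The expected proportion of typical pairs with $|X|\le C_3a$ is therefore at most $C(\kappa^\gamma+t_0)+o(1)$. By Markov's inequality,

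$$\limsup\ \mathbb P\big(\operatorname{dist}(F_I,\mathcal N)<c_*\big)\le C\sqrt{t_0}+C(m')^d(\kappa^\gamma+t_0).$$

Choosing first $\kappa$ and $t_0$, then $a$, and finally $c_*$, proves (3.18).

**Conclusion.** Suppose that the networks converge to a neural ODE of width $m'$. Let $\mathsf t$ be uniform on $[0,t_0]$ and independent of everything else, and let $\tilde F_I$ be the mean of $f(\cdot,\tilde\Theta_{\mathsf t})$ over $I$. The laws of $\lfloor\mathsf t/\eta\rfloor$ and $\mathsf n$ differ by $o(1)$ in total variation. So (3.18) gives

$$\mathbb P\big(\operatorname{dist}(\tilde F_I,\mathcal N)\ge c_*\big)\ge1/2$$

for all short intervals $I\subset[0,r^2]$.

On the other hand, apply Lebesgue's differentiation theorem for Bochner integrals, together with Fubini's theorem. For almost every $s$, the mean $\tilde F_{[s,s+1/j]}$ converges almost surely to $f(\cdot,\tilde\Theta_{\mathsf t}(s))\in\mathcal N$ as $j\to\infty$. This is a contradiction. □

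**Remark 3.5.4.** The argument leading to (3.17) needs only $\mu\log L\to0$. If also $\mu L\to\infty$ and $\mu L\le\lambda$, then (3.12) and (3.17) show that $V$ has exact order $\mu L$ in probability. In the rest of the divergent range we have proved the lower bound (3.12), but have not determined the exact order.
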